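# On the continuity and smoothness of the value function for almost every finite disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harder and Peitz bounded the modulus of continuity of the value function of a random system in terms of its expansion rate $L$ and the discount factor $\gamma$. Their bound gives Hölder exponent $\beta$ when $\gamma L^\beta\le 1$. We show that typical random systems do much better, even when the noise takes only $M$ equally likely values. For almost every choice of these values, the condition becomes $\gamma L^\beta\lesssim\sqrt M$, up to powers of $\ln L$. This holds for fixed policies and for optimal value functions, and the square root cannot be improved. For smooth data and a fixed policy, the same threshold with $\beta=k$ gives $k$ continuous derivatives.

## I. Introduction

Approximation methods in reinforcement learning and optimal control rely on nearby states having similar values. Once a policy is fixed, agent and environment form a random system $\Phi_n$, and the value of a state is

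$$v(x)=\sum_{n=0}^\infty\gamma^n\,\mathbb E[r(\Phi_n(x))].\tag{1}$$

Harder and Peitz [1] bound the modulus of continuity of $v$ when trajectories separate, in expectation, at rate at most $L$. For Lipschitz rewards, their theorem gives Hölder exponent $\beta\in(0,1)$ whenever

$$\gamma L^\beta\le 1.\tag{2}$$

Their extremal system is deterministic, and (2) gains nothing from randomness. They also show that Gaussian noise makes $v$ differentiable, by differentiating its density.

We study noise with finitely many values, which has no density. Such noise arises whenever the expectation in a Bellman equation is replaced by a sample average. In each step the system moves by

$$x\mapsto\varphi_j(x)+\xi_j\quad\text{with probability }q_j,\qquad j=1,\dots,m,\tag{3}$$

where the shifts $\xi_j$ are fixed for all time. Put $M=1/\sum_jq_j^2$, so that $M=m$ for equal probabilities. For arbitrary $C^2$ maps on a torus and almost every choice of shifts, we prove that (2) can be replaced by

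$$\gamma L^\beta\le\frac{\sqrt M}{K\ln^3L},\tag{4}$$

where $K$ depends only on $\beta$, $\gamma$ and the dimension. The same holds for Lipschitz maps that compress volume by a bounded factor, and for optimal values over finitely many actions. In these cases $K$ also depends logarithmically on that factor and on the number of actions. Conversely, $\gamma L^\beta\lesssim\sqrt M$ is necessary in general.

For fixed $L$, the exponent therefore tends to $1$ as $M$ grows. For $M=L^{2s}$ with $0<s<1$ and $L\to\infty$, it tends to $s$, while the exponent from (2) tends to $0$.

If the shifts were redrawn in each step, a variance computation would suggest the factor $\sqrt M$. The difficulty is that the same $m$ shifts are used forever, so the terms of the Bellman average are not independent. We replace independence by an inequality for divergences in the space of shifts.

Hölder bounds of type (2) go back to [2], [3]. Maran, Metelli and Restelli [4] state one with a Wasserstein Lipschitz constant, and Wang, Herbert and Gao [5] with a Lyapunov exponent. Recent Hölder estimates for optimal value functions appear in [6], [7], and [7] also studies sample-average Bellman equations. For $x\mapsto Lx+\xi_j$, the Lipschitz constant, the Wasserstein constant and the exponential of the Lyapunov exponent all equal $L$. Bounds in terms of these quantities alone therefore cannot give (4).

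Several of our tools have precedents. Statements for almost every translation go back to Falconer [8]. Cancellation between branches is used by Tsujii [9] for generic expanding semi-flows, and by DeWitt and Dolgopyat [10] for conservative random diffeomorphisms. Our divergence inequality is a variant of Meyer's inequality [11], related to Privault's moment identities [12]. Testing functions along graphs is reminiscent of the norms in [13].

*Organization.* Section II fixes the setting. Section III proves the bound on the modulus of continuity, and Section IV shows that it is sharp. Section V treats differentiability. The cancellation lemma behind both theorems is proved in the appendix.

## II. Definitions

Let $(S,d)$ have diameter at most $D$. As in [1], a random system is *LE-continuous* with constant $L$ if $\mathbb E[d(\Phi_t(x),\Phi_t(x'))]\le L^td(x,x')$. A reward *has modulus* $R$ if $|r(x)-r(x')|\le R(d(x,x'))$, where $R$ is concave and increasing with $R(0)=0$. Define

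$$H_{\gamma,L,R}(t)=\sum_{n=0}^\infty\gamma^nR(\min\{D,L^nt\}).$$

In continuous time, this sum and the one in (1) are replaced by integrals over $[0,\infty)$.

**Setting 1.** Let $S=\mathbb R^N/\mathbb Z^N$ and $\Xi=S^m$ carry the flat metric and Lebesgue measure, and let $D$ be the diameter of $S$. Let $A$ be a finite set of actions, $\gamma\in(0,1)$ and $L\ge2$. Let $q_1,\dots,q_m>0$ sum to one, and put $\kappa=(\sum_jq_j^2)^{1/2}=M^{-1/2}$. The rewards $r_a$ are continuous with modulus $R$. The maps $\varphi_{a,j}:S\to S$ are $L$-Lipschitz, and one of the following holds:

- **(S)** All the maps are $C^2$. In this case put $J=1$.
- **(V)** $\operatorname{vol}(\varphi_{a,j}^{-1}E)\le J\operatorname{vol}(E)$ for all $a,j$ and all Borel sets $E$.

For a function $f$ on $S\times\Xi$, write

$$U_{a,j}f(x,\xi)=f(\varphi_{a,j}(x)+\xi_j,\xi),\qquad P_a=\sum_jq_jU_{a,j}.$$

The value function $v(x,\xi)$ is the unique continuous solution of $v=\max_a\{r_a+\gamma P_av\}$.

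For $|A|=1$, this is the value function (1) of the system (3), which is LE-continuous with constant $L$ for every $\xi$.

**Remark 1.** A statement for almost every $\xi$ holds with probability one if $\xi$ is drawn from any density. In particular, the shifts may be arbitrarily small.

**Remark 2.** Suppose the maps are $C^2$ and $L$-Lipschitz on $\mathbb R^N$ and send a closed box into its interior. Precompose the maps and rewards with a smooth, periodic, 1-Lipschitz map that is the identity on the box. After rescaling we obtain Setting 1, with the same values on the box for small $\xi$.

Continuous-time systems kicked at integer times are also covered. If $\phi_t$ is the flow of a Lipschitz vector field, use the map $\phi_1$, which satisfies (V), and the reward $\int_0^1\gamma^t\,r\circ\phi_t\,dt$.

Next we define the norm in which we work. Given $\varepsilon\in(0,\frac14]$, let $p$ be the least even integer with

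$$p\ge\frac{2N+\ln(J|A|)}{\varepsilon^2}.\tag{5}$$

Then $p\ge32N$, $N/p\le\varepsilon^2/2$ and $(J|A|)^{1/p}\le L^\varepsilon$.

**Definition 1.** Let $f$ be a bounded Borel function on $S\times\Xi$, possibly vector-valued. Under (V), let $\|f\|$ be its norm in $L^p(S\times\Xi)$. Under (S), let $L_2\ge1$ bound the operator norms of all $\varphi_{a,j}''$. For $C^2$ maps $X:\Xi\to S$, put

$$[X]=\max\{(1+\|X'\|_\infty)^2,\ \|X''\|_\infty/L_2\},$$

again using operator norms, and define

$$\|f\|=\sup_X\,[X]^{-\varepsilon}\Big(\int_\Xi|f(X(\xi),\xi)|^p\,d\xi\Big)^{1/p}.$$

In both cases, let $\omega_f(t)=\sup_{|h|\le t}\|f(\cdot+h,\cdot)-f\|$.

Under (S), constant maps have $[X]=1$, so $\|f\|\ge\|f(x,\cdot)\|_{L^p(\Xi)}$ for every $x$. In both cases the norm is monotone, is invariant under translations in $x$, satisfies Minkowski's integral inequality, and lies between the $L^p(S\times\Xi)$ norm and the supremum norm. Since $p\ge2$, we have $\|(\sum_if_i^2)^{1/2}\|^2\le\sum_i\|f_i\|^2$. Moreover,

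$$\|U_{a,j}f\|\le L^{2\varepsilon}\|f\|,\qquad \big\|\max_a|f_a|\big\|\le L^\varepsilon\max_a\|f_a\|.\tag{6}$$

The second inequality follows from $\max_a|f_a|^p\le\sum_a|f_a|^p$. Under (V), the first follows from $J^{1/p}\le L^\varepsilon$. Under (S), the map $Y=\varphi_{a,j}(X)+\xi_j$ satisfies

$$1+\|Y'\|_\infty\le L(1+\|X'\|_\infty),\qquad \|Y''\|_\infty/L_2\le(L+1)[X].$$

Hence $[Y]\le L^2[X]$, which gives the first inequality.

We write $\nabla$ for the gradient in $x$, $\nabla_i$ for the gradient in $\xi_i$, and

$$b(f)=\Big(\sum_{i=1}^m\|\nabla_if\|^2\Big)^{1/2}.$$

Constants $c$ depend only on $N$, and in Section V also on $k$. Constants $C$ may depend on $\varepsilon$ and on the whole system, including $m$. Both may change from line to line.

## III. Continuity of the value function

We first record exactly what LE-continuity alone can give. The argument is that of [1] with one use of Jensen's inequality omitted, and the extremal system is the one in [1], [4].

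**Proposition 1.** *In discrete or continuous time, let $\Phi$ be LE-continuous with constant $L>1$, and let $r$ have modulus $R$. Then*

$$|v(x)-v(x')|\le H_{\gamma,L,R}(d(x,x')).$$

*For every $R$, this is the smallest bound that depends only on $\gamma,L,R,D$.*

*Proof.* Jensen's inequality gives $\mathbb E|r(\Phi_t(x))-r(\Phi_t(x'))|\le R(\min\{D,L^td(x,x')\})$. Multiply by $\gamma^t$ and sum or integrate. For equality, take $S=[0,D]$, $\Phi_t(x)=\min\{D,L^tx\}$ and $r=R$. This reward has modulus $R$ by subadditivity, and $v(x)-v(0)=H_{\gamma,L,R}(x)$. ∎

Our main theorem replaces $\gamma$ in this bound by roughly $\gamma/\sqrt M$. The gain comes from the following lemma, which is proved in the appendix.

**Lemma 1 (cancellation).** *Let $\eta_j:S\to\mathbb R^N$ be Borel with $|\eta_j|\le1$, and of class $C^1$ under (S). Let $f\in C^1(S\times\Xi)$, and suppose $\nabla f$ is $Q$-Lipschitz in $x$, where $Q\ge1$. Then for each $a$,*

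$$\Big\|\sum_jq_j\,\eta_j\cdot U_{a,j}\nabla f\Big\|\le3p\kappa L^{2\varepsilon}\big(\|\nabla f\|+b(f)\big)+CQ^\varepsilon(1+\|f\|).$$

*Under (S), $C$ may depend on the $C^1$ norms of the $\eta_j$, but not on $f$ or $Q$. Under (V), one can take $C=0$.*

**Theorem 1.** *There is $c_N\ge1$ with the following property. Suppose Setting 1 holds, and that*

$$\theta:=\gamma L^{3\varepsilon}<1,\qquad \Gamma:=\frac{c_N\,p\ln L}{(1-\theta)^2}\cdot\frac{\theta}{\sqrt M}<1.$$

*Put $\tilde R(t)=R(t)+t^{1-2\varepsilon}$. Then*

$$\omega_v(t)\le C\,H_{\Gamma,L,\tilde R}(t),\qquad 0<t\le D.\tag{7}$$

*If also $R(t)\le Ct^\alpha$, then for almost every $\xi$ the function $v(\cdot,\xi)$ is Hölder continuous on all of $S$ with every positive exponent*

$$\beta<\min\Big\{\alpha,\ 1-2\varepsilon,\ \frac{\ln(1/\Gamma)}{\ln L}\Big\}-\frac Np.\tag{8}$$

*Proof.* Fix $t\in(0,D]$ and put $\delta=t/L$. We show that

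$$\omega_v(\delta)\le\Gamma\,\omega_v(t)+C\tilde R(t),\tag{9}$$

with $C$ independent of $t$.

Let $G_uf(x,\xi)=\mathbb Ef(x+u\zeta,\xi)$, where $\zeta$ is standard Gaussian. The functions $G_uf-f$, $u\nabla G_uf$ and $u^2\nabla^2G_uf$ are the expectations of $f(x+u\zeta,\xi)-f(x,\xi)$ times $1$, $\zeta$ and $\zeta\zeta^T-I$, respectively. Since $\omega_f(su)\le(1+s)\omega_f(u)$,

$$\|f-G_uf\|+u\|\nabla G_uf\|+u^2\|\nabla^2G_uf\|\le c\,\omega_f(u).\tag{10}$$

In the same way, $|r_a-G_tr_a|+t|\nabla G_tr_a|\le cR(t)$.

*Step 1: a smoothed value function.* For $y\in\mathbb R^A$, let $\operatorname{smax}(y)=t\ln\sum_ae^{y_a/t}$. It differs from $\max_ay_a$ by at most $t\ln|A|$, and its gradient is a probability vector. Let $w$ solve

$$w=\operatorname{smax}\big((G_tr_a+\gamma P_aG_tw)_{a\in A}\big).\tag{11}$$

The right side defines a $C^1$ map $\Xi\times C(S)\to C(S)$ that is a $\gamma$-contraction in its second argument. Thus $|w|\le C$, and $\xi\mapsto w(\cdot,\xi)\in C(S)$ is $C^1$ by the implicit function theorem. Consequently, $G_uw$ and all its $x$-derivatives are $C^1$ on $S\times\Xi$. By (11), $w$ is Lipschitz in $x$, and it is $C^1$ in $x$ under (S).

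Subtracting the equations for $v$ and $w$ and using (6) gives

$$\|v-w\|\le\gamma L^\varepsilon\max_a\|P_a(v-G_tw)\|+C\tilde R(t).$$

We use this in two ways. Writing $v-G_tw=G_t(v-w)+(v-G_tv)$ yields $(1-\theta)\|v-w\|\le c\,\omega_v(t)+C\tilde R(t)$. Therefore

$$\omega_w(t)\le\frac{c}{1-\theta}\,\omega_v(t)+C\tilde R(t).\tag{12}$$

Writing $v-G_tw=(v-w)+(w-G_tw)$ instead yields

$$(1-\theta)\|v-w\|\le\gamma L^\varepsilon\max_a\|P_a(w-G_tw)\|+C\tilde R(t).\tag{13}$$

*Step 2: derivatives in the shifts.* Differentiating (11) in $\xi_i$ gives

$$|\nabla_iw|\le\gamma\max_a\big|P_aG_t\nabla_iw+q_iU_{a,i}\nabla G_tw\big|.$$

By (6), $(1-\theta)\|\nabla_iw\|\le\theta q_i\|\nabla G_tw\|$. Since $\theta\kappa/(1-\theta)\le\Gamma<1$, we get

$$b(w)\le\|\nabla G_tw\|\le c\,\omega_w(t)/t.\tag{14}$$

*Step 3: derivatives in the state.* For a unit vector $e$, equation (11) gives

$$|\partial_ew|\le\frac{cR(t)}t+\gamma L\max_a\Big|\sum_jq_j\,\frac{\partial_e\varphi_{a,j}}L\cdot U_{a,j}\nabla G_tw\Big|.$$

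This holds everywhere under (S) and almost everywhere under (V). Apply Lemma 1 to $f=G_tw$ with $Q=Ct^{-2}$, and use (14). Since $\omega_w(\delta)\le\delta\sup_e\|\partial_ew\|$, the factor $L$ cancels and

$$\omega_w(\delta)\le cp\theta\kappa\,\omega_w(t)+C\tilde R(t).\tag{15}$$

*Step 4: the smoothing error.* Since $\partial_uG_u=u\Delta G_u$,

$$w-G_tw=(w-G_\delta w)-\sum_{i=1}^N\int_\delta^t\partial_{x_i}f_{i,u}\,du,\qquad f_{i,u}=u\,\partial_{x_i}G_uw.$$

The first term has norm at most $c\,\omega_w(\delta)$, which is controlled by (15). For $\delta\le u\le t$, we have $|f_{i,u}|\le C$, and $\nabla f_{i,u}$ is $Ct^{-2}$-Lipschitz in $x$. By (10) and (14),

$$\|\nabla f_{i,u}\|\le c\,\omega_w(t)/u,\qquad b(f_{i,u})\le c\,b(w)\le c\,\omega_w(t)/u.$$

Lemma 1, with every $\eta_j$ equal to the $i$-th coordinate vector, now gives

$$\|P_a\partial_{x_i}f_{i,u}\|\le cp\kappa L^{2\varepsilon}\omega_w(t)/u+Ct^{-2\varepsilon}.$$

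Integrate over $u$ and insert the result in (13). Since $\int_\delta^tdu/u=\ln L\ge\ln2$,

$$(1-\theta)\|v-w\|\le cp\theta\kappa\,(\ln L)\,\omega_w(t)+C\tilde R(t).\tag{16}$$

*Step 5: iteration.* We have $\omega_v(\delta)\le\omega_w(\delta)+2\|v-w\|$. Combining (15), (16) and (12) proves (9), provided $c_N$ is large enough.

Let $n$ be the largest integer with $L^nt\le D$. Iterating (9) gives

$$\omega_v(t)\le C\sum_{i=1}^n\Gamma^{i-1}\tilde R(L^it)+2\Gamma^n\sup|v|.$$

This implies (7), because $\tilde R(L^nt)\ge\tilde R(D/L)>0$.

Finally, let $s>N/p$ be smaller than the minimum in (8). By (7), $\omega_v(t)\le Ct^{s'}$ for some $s'>s$. Hence

$$\int_\Xi\int_S\int_S\frac{|v(x,\xi)-v(x',\xi)|^p}{d(x,x')^{N+sp}}\,dx\,dx'\,d\xi<\infty,$$

so $v(\cdot,\xi)\in W^{s,p}(S)$ for almost every $\xi$. For $N/p<s<1$, this space embeds in the Hölder space $C^{s-N/p}$ [14, Theorem 8.2]. Letting $s$ increase along a sequence proves (8). ∎

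### A. Hölder continuity

A suitable choice of $\varepsilon$ gives the condition announced in (4).

**Corollary 1.** *Suppose Setting 1 holds with $R(t)\le Ct^\alpha$, and let $0<\beta<\alpha\le1$. There is $c=c(N)$ such that, if*

$$\sqrt M\ \ge\ c\,\frac{(1+\ln(J|A|))\ln^3L}{(\alpha-\beta)^2(1-\gamma)^4}\ \gamma L^\beta,\tag{17}$$

*then $v(\cdot,\xi)$ is $\beta$-Hölder for almost every $\xi$.*

*Proof.* Take $\varepsilon=(\alpha-\beta)(1-\gamma)/(6\ln L)$, which is less than $\frac14$. Then $L^{3\varepsilon}\le e^{(1-\gamma)/2}\le\min\{2,\gamma^{-1/2}\}$. Thus $\theta\le2\gamma$, $1-\theta\ge(1-\gamma)/2$ and $L^{N/p}\le2$. By (5) and (17), $\Gamma L^{\beta+N/p}<1$ when $c$ is large enough. Also $2\varepsilon+N/p\le3\varepsilon<\alpha-\beta$. Hence (8) holds. ∎

## IV. Sharpness

One analytic system shows that the dependence on $M$ and $L$ in (17) is optimal up to the logarithms. It also shows that an exceptional set of shifts is unavoidable. Here $C^\beta$ has its usual meaning for every real $\beta>0$.

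**Proposition 2.** *Let $N=|A|=1$, let $L\ge2$ be an integer, and put $\varphi_j(x)=Lx$ and $r(x)=\cos2\pi x$.*

*(a) There is an absolute constant $c_0$ such that, for almost every $\xi$, $v(\cdot,\xi)\in C^\beta$ implies $\gamma L^\beta\le c_0\sqrt M$.*

*(b) Suppose $q_j=1/m$ and $L$ is a prime not dividing $m$. Then, for all $\xi$ in a dense $G_\delta$ set, $v(\cdot,\xi)\in C^\beta$ implies $\gamma L^\beta\le1$.*

*Proof.* Put $\chi(\xi)=\sum_jq_je^{2\pi\mathrm i\xi_j}$ and $\chi_n(\xi)=\prod_{\ell=0}^{n-1}\chi(L^\ell\xi)$. Applying $P$ repeatedly to $e^{2\pi\mathrm ix}$ gives

$$v(x,\xi)=\operatorname{Re}\sum_{n=0}^\infty\gamma^n\chi_n(\xi)\,e^{2\pi\mathrm iL^nx}.$$

The Fourier coefficient of a $C^\beta$ function at frequency $L^n$ is $O(L^{-\beta n})$. So $v(\cdot,\xi)\in C^\beta$ implies

$$\gamma L^\beta\limsup_n|\chi_n(\xi)|^{1/n}\le1.\tag{18}$$

(a) Rodriguez-Villegas, Toledano and Vaaler [15] proved that $\int_\Xi\ln|\chi|$ differs from $\ln(\sum_jq_j^2)^{1/2}$ by at most an absolute constant. The map $\xi\mapsto L\xi$ is ergodic on $\Xi$. Birkhoff's theorem therefore gives $\lim_n|\chi_n|^{1/n}\ge\kappa/c_0$ almost everywhere. Now use (18).

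(b) Suppose the coordinates of $\xi$ lie in $L^{-\ell}\mathbb Z$ for some $\ell\ge1$. Each $m\chi(L^n\xi)$ is the value at a primitive $L^\ell$-th root of unity of an integer polynomial $g$ with $g(1)=m$. If this value were zero, the corresponding cyclotomic polynomial would divide $g$. Evaluating at $1$ would then give $L\mid m$.

So no factor $\chi(L^n\xi)$ vanishes, and all factors with $n\ge\ell$ equal $1$. Such $\xi$ are dense, and they belong to the $G_\delta$ set

$$\bigcap_{i\ge2}\ \bigcup_{n\ge i}\ \{|\chi_n|>(1-1/i)^n\}.$$

On this set, the upper limit in (18) equals $1$. ∎

## V. Finite disturbance implies differentiability

For a fixed policy and smooth data, the cancellation extends to derivatives of every order. Note that $P^nr(x,\xi)=\mathbb E[r(\Phi_n(x))]$.

**Theorem 2.** *Suppose Setting 1 holds with $|A|=1$, and that $r$ and all $\varphi_j$ are $C^{k+1}$, where $k\ge1$. Take any $\varepsilon\in(0,\frac14]$, and define $p$ by (5) with $J=1$. For a suitable constant $c_{N,k}$, put*

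$$\Lambda=L^{(k+2)^2\varepsilon}\Big(1+c_{N,k}\frac{pL^k}{\sqrt M}\Big).$$

*Then for almost every $\xi$ there is $C_\xi<\infty$ such that*

$$\|P^nr(\cdot,\xi)\|_{C^k(S)}\le C_\xi\Lambda^n\qquad\text{for all }n\ge0.$$

*Proof.* We use the norm of case (S). For $f\in C^{k+1}(S\times\Xi)$ and $1\le\ell\le k$, define

$$y_\ell(f)^2=\sum_{\substack{|\mu|+|\nu|=\ell\\ \mu\ne0}}\|\partial_x^\mu\partial_\xi^\nu f\|^2,\qquad z_\ell(f)^2=\sum_{|\nu|=\ell}\|\partial_\xi^\nu f\|^2.$$

For $0\le\ell\le k$, put $s_\ell(f)=1+\|f\|+\sum_{i=1}^\ell(y_i+z_i)(f)$. Let $Q(f)=1+\|f\|_{C^{k+1}(S\times\Xi)}$.

Write $\nu_j$ for the block of $\nu$ that belongs to $\xi_j$, and $\sigma^{(j)}$ for a multi-index $\sigma$ placed in that block. The chain rule gives

$$\partial_\xi^\nu Pf=P\partial_\xi^\nu f+\sum_jq_j\sum_{0\ne\sigma\le\nu_j}\binom{\nu_j}{\sigma}U_j\partial_x^\sigma\partial_\xi^{\nu-\sigma^{(j)}}f.\tag{19}$$

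For each $\nu$, the double sum has at most $c$ terms. For each $j$, a given derivative of $f$ occurs for at most $c$ values of $\nu$. Taking the Euclidean norm over $\nu$ therefore gives

$$z_\ell(Pf)\le L^{2\varepsilon}\big(z_\ell(f)+c\kappa\,y_\ell(f)\big).\tag{20}$$

Now apply $\partial_x^\mu$ to (19), with $\mu\ne0$ and $|\mu|+|\nu|=\ell$. Terms containing derivatives of $f$ of order less than $\ell$ contribute at most $Cs_{\ell-1}(f)$ to $y_\ell(Pf)$. In the terms of order $\ell$, the coefficients are polynomials in $\varphi_j'$. They are $C^1$ and bounded by $cL^k$. By the same counting as above, the terms of order $\ell$ from the double sum contribute at most $c\kappa L^{k+2\varepsilon}y_\ell(f)$.

The terms of order $\ell$ in $\partial_x^\mu P\partial_\xi^\nu f$ form at most $c$ sums of the shape

$$cL^k\sum_jq_j\,\eta_j\cdot U_j\nabla g,$$

where $|\eta_j|\le1$ and $g=\partial_x^\tau\partial_\xi^\nu f$ has order $\ell-1$. Apply Lemma 1 to each sum. Each $g$ occurs at most $c$ times, and each derivative of order $\ell$ arises from at most $\ell$ derivatives of order $\ell-1$. So the numbers $\|\nabla g\|+b(g)$ have Euclidean norm at most $c(y_\ell+z_\ell)(f)$. Hence

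$$y_\ell(Pf)\le cp\kappa L^{k+2\varepsilon}(y_\ell+z_\ell)(f)+CQ(f)^\varepsilon s_{\ell-1}(f).$$

Adding (20), and putting $\lambda=L^{2\varepsilon}(1+c_{N,k}\,p\kappa L^k)$, we obtain

$$(y_\ell+z_\ell)(Pf)\le\lambda\,(y_\ell+z_\ell)(f)+CQ(f)^\varepsilon s_{\ell-1}(f).\tag{21}$$

We also need a crude bound on $Q_n=Q(P^nr)$. The maps $(x,\xi)\mapsto(\varphi_j(x)+\xi_j,\xi)$ are $L$-Lipschitz for the norm $|x|+|\xi|$. Let $d_\ell(n)$ be the largest norm of an $\ell$-th derivative of a composition of $n$ such maps. Then $d_1(n)\le L^n$. For $2\le\ell\le k+1$, the chain rule and induction on $\ell$ give $d_\ell(n+1)\le Ld_\ell(n)+CL^{\ell n}$, and so $d_\ell(n)\le CL^{\ell n}$. Thus $Q_n\le CL^{(k+1)n}$.

Starting from $s_0(P^nr)\le C$, iteration of (21) and induction on $\ell$ give

$$s_\ell(P^nr)\le C\lambda^nL^{\ell(k+1)\varepsilon n}.$$

Choose a $1/Q_n$-net of $S$ with at most $cQ_n^N$ points. The supremum over $S$ of any $x$-derivative of $P^nr$ of order at most $k$ exceeds its maximum on the net by at most $C$, in absolute value. Since $N/p\le\varepsilon$,

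$$\Big(\int_\Xi\|P^nr(\cdot,\xi)\|_{C^k}^p\,d\xi\Big)^{1/p}\le CQ_n^{N/p}s_k(P^nr)\le C\big(\lambda L^{(k+1)^2\varepsilon}\big)^n.$$

The base on the right is strictly smaller than $\Lambda$. So $\sum_n\Lambda^{-n}\|P^nr(\cdot,\xi)\|_{C^k}$ belongs to $L^p(\Xi)$ and is finite almost everywhere. ∎

**Corollary 2.** *Under the assumptions of Theorem 2, the following hold for almost every $\xi$.*

*(a) For a suitable $c=c(N,k)$, the function $v(\cdot,\xi)$ is $C^k$ provided that*

$$\sqrt M\ge c\,\frac{\ln^2L}{(1-\gamma)^3}\,\gamma L^k.$$

*(b) With $\Lambda$ taken for $k=1$, and simultaneously for all $\gamma\in(0,1)$,*

$$|v(x,\xi)-v(x',\xi)|\le C_\xi\,H_{\gamma,\Lambda,\mathrm{id}}(d(x,x')).$$

*One can arrange that $\Lambda\le e+cL(\ln L)^2/\sqrt M$. For fixed $L$ and $N$, one can also arrange that $\Lambda\to1$ as $M\to\infty$.*

*Proof.* For (a), take $\varepsilon=(1-\gamma)/(2(k+2)^2\ln L)$. Then $\gamma\Lambda\le\sqrt\gamma+2c_{N,k}\,p\kappa\gamma L^k<1$, so $\sum_n\gamma^nP^nr$ converges in $C^k$.

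For (b), Theorem 2 and the boundedness of $r$ give

$$|P^nr(x,\xi)-P^nr(x',\xi)|\le C_\xi\min\{D,\Lambda^nd(x,x')\}.$$

Multiply by $\gamma^n$ and sum. The two claims about $\Lambda$ follow by taking $\varepsilon=1/(9\ln L)$ and, for large $M$, $\varepsilon=M^{-1/6}$. ∎

By Proposition 2(a), the dependence on $M$ and $L$ in part (a) is optimal up to logarithms for every $k$. Part (b) replaces $L$ by $\Lambda$ in Proposition 1, up to a constant factor, and its gain persists as $\gamma\to1$.

As an example, take the logistic map, whose nowhere differentiable value function motivates [1]. Extend the map and its reward smoothly to a circle. Draw $m$ Gaussian samples once, and in each step add one of them, chosen uniformly. If $m$ exceeds a threshold that does not depend on the variance, the value function is continuously differentiable with probability one.

## VI. Conclusion

The condition $\gamma L^\beta\le1$ describes the worst random system with expansion rate $L$. For almost every finite disturbance, it relaxes to $\gamma L^\beta\lesssim\sqrt M$, and this is sharp up to powers of $\ln L$.

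Our estimates give a gain only when $M$ is large enough, and we do not claim that their dependence on $1-\gamma$ is optimal. The exceptional null set may depend on the reward, and the Hölder constant depends on the shifts. We leave open the cases of infinite action sets and of Lipschitz maps that satisfy neither (S) nor (V).

## Appendix

The first inequality has a constant independent of the dimension. Its right side is also unchanged by pointwise conjugation, which is what allows critical points under (S). We write $|\cdot|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm and $\|\cdot\|_p$ for the norm of $L^p(\Xi)$.

**Lemma 2.** *Let $F:\Xi\to\mathbb R^{mN}$ be $C^1$, and let $p\ge2$ be even. Let $h\in L^p(\Xi)$, and suppose that each $F'(\xi)$ is similar to a matrix of Hilbert–Schmidt norm at most $h(\xi)$. Then*

$$\|\operatorname{div}F\|_p\le\tfrac32p\,\|h\|_p.$$

*Proof.* For small real $z$, the map $\xi\mapsto\xi+zF(\xi)$ is an orientation-preserving diffeomorphism of $\Xi$. Hence $\int\det(I+zF')=1$, and the coefficient of $z^p$ integrates to zero. Expressing this coefficient through traces gives

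$$\int_\Xi\ \sum_{\pi\in\mathfrak S_p}\operatorname{sgn}(\pi)\prod_{\text{cycles }\sigma\text{ of }\pi}\operatorname{tr}\big((F')^{|\sigma|}\big)\,d\xi=0.$$

If $p>mN$, the integrand vanishes identically, so the formula still holds.

The identity permutation contributes $(\operatorname{div}F)^p$. For $\ell\ge2$, we have $|\operatorname{tr}((F')^\ell)|\le h^\ell$, and at most $\binom p\ell\ell!/2\le p^\ell/2$ permutations move exactly $\ell$ points. With $T=\|\operatorname{div}F\|_p$, Hölder's inequality gives

$$T^p\le\frac12\sum_{\ell=2}^p(p\|h\|_p)^\ell\,T^{p-\ell}.$$

If $T>\frac32p\|h\|_p$, the right side is at most $\frac23T^p$, a contradiction. ∎

*Proof of Lemma 1.* Drop the index $a$ and put $Z=\sum_jq_j\,\eta_j\cdot U_j\nabla f$. Assume (S) first, and fix a $C^2$ map $X:\Xi\to S$. We will write $Z(X(\xi),\xi)$ as a divergence plus small errors.

Let $f_j$, $g_j$ and $h_j$ be the values of $f$, $\nabla f$ and $\nabla_\xi f$ at $(\varphi_j(X)+\xi_j,\xi)$. Let $E_j:\mathbb R^{mN}\to\mathbb R^N$ select the $j$-th block. The vectors $n_j=E_j^T\eta_j(X)$ are pairwise orthogonal and have length at most $1$. Define

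$$B=LX',\qquad \Pi=(I+B^TB)^{-1},\qquad F=\Pi\sum_jq_jf_jn_j.$$

The matrix $\Pi$ damps the directions in which $X$ varies quickly. By the singular value decomposition, $\Pi$, $I-\Pi$ and $B\Pi$ have operator norms at most $1$, $1$ and $\frac12$. The last two have rank at most $N$. Consequently,

$$\sum_j|(I-\Pi)n_j|^2\le N,\qquad \sum_j|B\Pi n_j|^2\le N/4.\tag{22}$$

Differentiation gives $F'=\Pi W+\mathcal E$, where

$$W=\sum_jq_jn_jy_j^T,\qquad y_j^T=g_j^T\big(L^{-1}\varphi_j'(X)B+E_j\big)+h_j^T,$$

and $\mathcal E$ collects the derivatives of $\Pi$ and of the $n_j$. Since $\partial\Pi=-\Pi(\partial B^TB+B^T\partial B)\Pi$ and $B\Pi$ is bounded, these derivatives have norm at most $C[X]$. The same bound holds for $\Pi^{-1}$. Therefore

$$\Pi^{-1}F'\Pi=W\Pi+\Pi^{-1}\mathcal E\Pi,\tag{23}$$

and both the Hilbert–Schmidt norm and the absolute trace of the last term are at most $\rho:=C[X]^2\sum_j|f_j|$.

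Put $Y=\big(\sum_jq_j^2(|g_j|+|h_j|)^2\big)^{1/2}$. Since $|y_j^T\Pi|\le\frac32|g_j|+|h_j|$ and the $n_j$ are orthogonal, we have $|W\Pi|_{\mathrm{HS}}\le\frac32Y$. Lemma 2 and (23) give

$$\|\operatorname{tr}(W\Pi)\|_p\le\tfrac94p\|Y\|_p+C\|\rho\|_p.\tag{24}$$

On the other hand, $\operatorname{tr}(W\Pi)=\sum_jq_j\,y_j^T\Pi n_j$, and

$$y_j^T\Pi n_j=g_j\cdot\eta_j(X)+h_j\cdot n_j+L^{-1}g_j^T\varphi_j'(X)B\Pi n_j-(g_j^TE_j+h_j^T)(I-\Pi)n_j.$$

By (22) and the Cauchy–Schwarz inequality,

$$|Z(X(\xi),\xi)-\operatorname{tr}(W\Pi)|\le\tfrac32\sqrt N\,Y+\sum_jq_j|E_jh_j|.\tag{25}$$

Let $\vartheta=L^{2\varepsilon}[X]^\varepsilon$. Because $[\varphi_j(X)+\xi_j]\le L^2[X]$, Definition 1 gives

$$\|f_j\|_p\le\vartheta\|f\|,\qquad \|g_j\|_p\le\vartheta\|\nabla f\|,\qquad \|E_ih_j\|_p\le\vartheta\|\nabla_if\|.$$

The triangle inequality in $L^{p/2}$ now yields $\|h_j\|_p\le\vartheta\,b(f)$ and $\|Y\|_p\le\kappa\vartheta(\|\nabla f\|+b(f))$. By Cauchy–Schwarz, $\sum_jq_j\|E_jh_j\|_p\le\kappa\vartheta\,b(f)$. Since $\frac94p+\frac32\sqrt N+1\le3p$, combining (24) and (25) gives

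$$[X]^{-\varepsilon}\|Z(X,\cdot)\|_p\le3p\kappa L^{2\varepsilon}\big(\|\nabla f\|+b(f)\big)+C[X]^2\|f\|.\tag{26}$$

This is the required bound when $[X]\le K_0Q^{\varepsilon/2}$, for any fixed $K_0$.

For larger $[X]$, choose a $1/Q$-net $\mathcal G\subset S$ with at most $cQ^N$ points. Then $|Z(X(\xi),\xi)|\le1+\max_{x\in\mathcal G}|\nabla f(x,\xi)|$, so

$$[X]^{-\varepsilon}\|Z(X,\cdot)\|_p\le1+cK_0^{-\varepsilon}Q^{N/p-\varepsilon^2/2}\|\nabla f\|.$$

The exponent of $Q$ is nonpositive by (5). Choose $K_0$ so that $cK_0^{-\varepsilon}\le\kappa$. Taking the supremum over $X$ proves the lemma under (S).

Under (V), use only constant maps $X\equiv x$. Then $B=0$, $\Pi=I$ and $\mathcal E=0$, and no derivatives of $\varphi_j$ or $\eta_j$ occur. Thus (24) and (25) hold for each $x$ with $\rho=0$. Take $L^p$ norms in $x$ as well. By (6), the estimates following (25) hold in $L^p(S\times\Xi)$ with $\vartheta=L^{2\varepsilon}$. This proves the lemma with $C=0$. ∎
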